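# Weighted Bayesian Network Classifiers in a High Dimensional Framework: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Pavlenko and von Rosen on the limiting misclassification probabilities and the optimal weighting of the augmented naive Bayes classifier. The proof uses only first derivatives of the log-densities, and it obtains the moments of the discriminant from a single block of features chosen at random. No local limit theorem and no series for the non-central $\chi^2$ distribution is needed. The optimal weight turns out to be the shrinkage factor of a posterior mean.

## 1 INTRODUCTION

An *augmented naive Bayes classifier* [3] allows some dependence among the features. When the features form independent blocks, its discriminant is a sum of one term per block. If the number of blocks is comparable to the sample size, the estimation errors in these terms accumulate. Limiting error probabilities in such *growing dimension asymptotics* go back to Meshalkin and Serdobolskii [6]; see also [7,11].

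The subject of this paper is the main result of Pavlenko and von Rosen [8, Theorem 3]. It gives the limiting errors when each block is weighted by a function of its estimated discriminative power, and it identifies the best function. Theorem 1 of [8] is the case of constant weights. The weighting problem is also treated in [9,11].

The difficulty is that a weight and the term it multiplies come from the same data. The argument outlined in [8] first obtains a limit for the *density* of the estimated discriminative power. It then expresses weights and terms through the estimation errors, evaluates three moments of their products, passes from sums to integrals, and applies Liapunov's theorem. We keep the last step and replace the others by two observations.

- Given the training data, the estimated power and the first two moments of a block are all governed by one matrix of products of scores. The fundamental theorem of calculus evaluates them together.
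- A sum over the blocks is an expectation for one random block. That block is described in the limit by two Gaussian vectors, and the dependence between weight and term is handled by the continuous mapping theorem.

Choosing a coordinate at random is a device from compound decision theory [10]. The Gaussian identity (11) is classical in Stein estimation [5], and the posterior mean formula in Section 4 is Tweedie's [2]; both are derived here. Posterior means were used in naive Bayes classification by Greenshtein and Park [4]. Our comparison of proofs refers to the outline in [8], since the full texts of [6,7,9,11] were not available to us.

## 2 OVERVIEW OF THE CLASSIFIER

There are two classes with prior probabilities $\pi_1,\pi_2$. In class $j$, an observation $\mathbf x$ consists of independent blocks $\mathbf x_1,\dots,\mathbf x_\kappa$ with densities $f_i(\cdot;\theta_i^j)$, where $\theta_i^j\in\mathbb R^m$ and $m$ is fixed. The estimate $\hat\theta_i^j$ is computed from block $i$ of a training sample of size $n$ from class $j$. The two samples and $\mathbf x$ are independent. Densities and parameters may depend on $n$.

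Within a block, write $\ell_a=\ln f_i(\cdot;a)$, let $S_a=\nabla_a\ell_a$ be the score, and let $\mathsf E_a$ denote integration against $f_i(\cdot;a)$. The Fisher information and the cross-entropy distance are

$$I_i(a)=\mathsf E_a[S_aS_a^\top],\qquad J_i(a,b)=(\mathsf E_a-\mathsf E_b)(\ell_a-\ell_b).$$

The true and the estimated *discriminative power* of block $i$ are

$$\gamma_i^2=\tfrac n2J_i(\theta_i^1,\theta_i^2),\qquad u_i=\tfrac n2J_i(\hat\theta_i^1,\hat\theta_i^2).$$

A *weight* is a bounded nonnegative Borel function $w$. It defines the discriminant

$$\mathcal D_w=\sum_{i=1}^\kappa w(u_i)\mathcal D_i,\qquad \mathcal D_i=\ln\frac{f_i(\mathbf x_i;\hat\theta_i^1)}{f_i(\mathbf x_i;\hat\theta_i^2)}.$$

With $\pi_0=\ln(\pi_2/\pi_1)$, the misclassification probabilities are

$$\mathcal E_1(w)=\Pr(\mathcal D_w\le\pi_0\mid\text{class }1),\qquad \mathcal E_2(w)=\Pr(\mathcal D_w>\pi_0\mid\text{class }2).$$

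## 3 HIGH-DIMENSIONAL FRAMEWORK

Limits are taken as $n\to\infty$, and $\Rightarrow$ denotes convergence in law. "Uniformly in $i$" means along every sequence $i=i(n)$. We assume the following.

**(C1)** The ratio $\kappa/n$ tends to $\rho\in(0,\infty)$. The empirical law of the $\gamma_i^2$ converges weakly to a law $H$, and

$$\frac1\kappa\sum_i\gamma_i^2\to\int\gamma^2\,dH(\gamma^2)<\infty,\qquad \max_i\big|I_i^{1/2}(\theta_i^1)(\theta_i^1-\theta_i^2)\big|\to0 .$$

**(C2)** The information matrices are positive definite. Uniformly in $i$, the errors $T_i^j=\sqrt n\,I_i^{1/2}(\theta_i^j)(\hat\theta_i^j-\theta_i^j)$ satisfy $T_i^j\Rightarrow\mathcal N_m(0,\mathrm{Id})$ and $\mathsf E|T_i^j|^2\to m$.

The two displayed limits in (C1) are implicit in [8]. The first is used there to replace the total distance by an integral, and the second to identify $\gamma_i^2$ with a quadratic form in $\theta_i^1-\theta_i^2$. Condition (C2) is taken from conditions 2 and 4 of [8]. Its conditions 1 and 3, on the bias and third moments of the estimates, are not needed.

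An affine change of parameter leaves $\mathcal D_i$, $u_i$ and $\gamma_i^2$ unchanged. It multiplies each $T_i^j$ by an orthogonal matrix, which preserves (C2) because the orthogonal group is compact. We therefore arrange that

$$\theta_i^1=0,\qquad I_i(0)=\mathrm{Id},\qquad \theta_i^2=-|\theta_i^2|\,e_1,$$

where $e_1$ is the first unit vector. Then $\max_i|\theta_i^2|\to0$.

Regularity conditions "of Cramér type" are assumed in [8] but not listed. We need only the following.

**(C3)** On a ball of fixed radius about $0$, the densities of each block are positive on a common set, $\ell_a$ is continuously differentiable in $a$, and $\mathsf E_aS_a=0$. For points of this ball with $|a|,|b|,|c|\le\varepsilon$,

$$\mathsf E_c|S_a|^3\le K,\qquad \big\|\mathsf E_c[S_aS_b^\top]-\mathrm{Id}\big\|\le\omega(\varepsilon).$$

Here $K$ and $\omega$ do not depend on $i$ or $n$, and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

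The last inequality follows from the customary bounds on second derivatives. Indeed, if also $\mathsf E_c\|\nabla S_a\|^{3/2}\le K$, moving $a,b,c$ to $0$ one at a time and applying Hölder's inequality gives $\omega(\varepsilon)=3K\varepsilon$.

The next lemma contains all the calculus we need on the densities. We write $x=y\pm z$ for $|x-y|\le z$.

**Lemma 1:** *Let $a,b,c,d$ be points of the ball in (C3) of norm at most $\varepsilon$. With $\omega=\omega(\varepsilon)$ and $L=\ell_a-\ell_b$,*

$$(\mathsf E_c-\mathsf E_d)L=\langle a-b,c-d\rangle\pm\omega|a-b||c-d|,\tag{1}$$

$$\mathsf E_cL=\big\langle a-b,\,c-\tfrac{a+b}2\big\rangle\pm\omega\big(|a-c|^2+|b-c|^2\big),\tag{2}$$

$$\mathsf E_cL^2=(1\pm\omega)|a-b|^2,\qquad \mathsf E_c|L|^3\le K|a-b|^3.\tag{3}$$

**Proof:** We have

$$L=\int_0^1\langle a-b,S_{b+t(a-b)}\rangle\,dt.\tag{4}$$

Squaring gives the first part of (3), and Jensen's inequality gives the second. Integrating $\nabla f=Sf$ along $y_t=d+t(c-d)$ gives, for $|z|\le\varepsilon$,

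$$(\mathsf E_c-\mathsf E_d)S_z=\int_0^1\mathsf E_{y_t}[S_zS_{y_t}^\top](c-d)\,dt=(c-d)\pm\omega|c-d| .$$

Inserting this in (4) proves (1). The choice $d=z$ gives $\mathsf E_cS_z=(c-z)\pm\omega|c-z|$. Inserting that in (4) proves (2), since the error is at most $\frac\omega2|a-b|(|a-c|+|b-c|)$. The moment bound in (C3) justifies each use of Fubini's theorem. ∎

From now on fix the class $j$ of $\mathbf x$, and put $\sigma=1$ if $j=1$ and $\sigma=-1$ if $j=2$. Formula (2) suggests describing a block by

$$Y_i=\sqrt{n/2}\,(\hat\theta_i^1-\hat\theta_i^2),\qquad U_i=\sqrt{n/2}\,(2\theta_i^j-\hat\theta_i^1-\hat\theta_i^2).$$

Set

$$R_i=|Y_i|^2+|U_i|^2=n\big(|\hat\theta_i^1-\theta_i^j|^2+|\hat\theta_i^2-\theta_i^j|^2\big),$$

and let $\iota$ be uniform on $\{1,\dots,\kappa\}$, independent of all the data.

We use two standard facts about variables that converge in law [1, Theorems 3.5 and 3.6]. If they are uniformly integrable, their means converge to the mean of the limit. The converse holds when they and their limit are nonnegative and integrable.

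**Lemma 2:** *Let $\Gamma=|\Gamma|e_1$ with $|\Gamma|^2\sim H$, and let $Z,Z'$ be standard normal in $\mathbb R^m$, all three independent. Then $R_\iota$ is uniformly integrable, and*

$$(Y_\iota,U_\iota)\Rightarrow(Y,U):=(\Gamma+Z,\ \sigma\Gamma+Z').$$

**Proof:** Put $g_i=\sqrt{n/2}\,(\theta_i^1-\theta_i^2)$ and $Z_i^k=\sqrt n\,(\hat\theta_i^k-\theta_i^k)$. By (1), $|g_i|^2=(1+o(1))\gamma_i^2$ uniformly in $i$. So (C1) gives $g_\iota\Rightarrow\Gamma$ and $\mathsf E|g_\iota|^2\to\mathsf E|\Gamma|^2$.

By (C3), $I_i(\theta_i^k)\to\mathrm{Id}$ uniformly in $i$. By (C2), the pair $(Z_i^1,Z_i^2)$ therefore tends to the standard normal law on $\mathbb R^{2m}$, and its mean squared norm tends to $2m$, uniformly in $i$.

Hence $(g_\iota,Z_\iota^1,Z_\iota^2)$ converges in law to a triple with independent components, and its squared norm is uniformly integrable. Both claims now follow from

$$Y_i=g_i+\frac{Z_i^1-Z_i^2}{\sqrt2},\qquad U_i=\sigma g_i-\frac{Z_i^1+Z_i^2}{\sqrt2}.\qquad ∎$$

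## 4 WEIGHTING THE CLASSIFIER

We first discard the blocks to which Lemma 1 does not apply. For every $\varepsilon>0$, uniform integrability gives

$$\Pr\big(\max_iR_i>\varepsilon^2n\big)\le\frac{\kappa}{\varepsilon^2n}\,\mathsf E[R_\iota;\,R_\iota>\varepsilon^2n]\to0 .$$

So for some sequence $\varepsilon_n\to0$, the events $G_i=\{R_i\le\varepsilon_n^2n\}$ all occur with probability tending to one. Put $\xi_i=w(u_i)\mathcal D_i$ on $G_i$ and $\xi_i=0$ otherwise. The $\xi_i$ are independent, and $\Pr(\mathcal D_w\ne\sum_i\xi_i)\to0$.

On $G_i$, both estimates and $\theta_i^j$ lie in the ball $\mathcal B$ about $0$ of radius $\varepsilon_n+\max_i|\theta_i^2|$. There Lemma 1 holds with some $\omega=\omega_n\to0$. Writing $\mathsf E_{\mathbf x}$ for expectation given the training data, we have on $G_i$

$$\begin{aligned}
u_i&=(1\pm\omega_n)|Y_i|^2, & n\,\mathsf E_{\mathbf x}\mathcal D_i&=\langle Y_i,U_i\rangle\pm\omega_nR_i,\\
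n\,\mathsf E_{\mathbf x}\mathcal D_i^2&=2(1\pm\omega_n)|Y_i|^2,\quad & n\,\mathsf E_{\mathbf x}|\mathcal D_i|^3&\le4K\varepsilon_nR_i .
\end{aligned}\tag{5}$$

Suppose for now that $w$ is continuous almost everywhere. Since $|Y|^2$ has a density, Lemma 2, the first relation in (5) and the continuous mapping theorem give

$$\big(w(u_\iota)\mathbf 1_{G_\iota},Y_\iota,U_\iota\big)\Rightarrow\big(w(|Y|^2),Y,U\big).\tag{6}$$

This is our only use of the continuity of $w$.

Now $\sum_i\mathsf E\xi_i^k=(\kappa/n)\,\mathsf E[n\xi_\iota^k]$, and every right side in (5) is bounded by a constant times $R_i$. Uniform integrability and $\mathsf E[U\mid Y,\Gamma]=\sigma\Gamma$ therefore yield

$$\sum_i\mathsf E\xi_i\to\sigma E(w),\qquad \sum_i\mathsf E\xi_i^2\to V(w),\qquad \sum_i\mathsf E|\xi_i|^3\to0,\tag{7}$$

where

$$E(w)=\rho\,\mathsf E\big[w(|Y|^2)\langle Y,\Gamma\rangle\big],\qquad V(w)=2\rho\,\mathsf E\big[w^2(|Y|^2)\,|Y|^2\big].\tag{8}$$

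Also $|\mathsf E\xi_i|\le C\,\mathsf E[R_i;G_i]/n$ for a constant $C$. These bounds are at most $C\varepsilon_n^2$ and have a bounded sum. Thus $\sum_i(\mathsf E\xi_i)^2\to0$, and

$$\sum_i\mathsf{Var}\,\xi_i\to V(w).\tag{9}$$

We next identify (8) with the expressions in [8]. Let $\chi(u;m,\gamma^2)$ be the non-central $\chi^2$ density with $m$ degrees of freedom and non-centrality $\gamma^2$, and put

$$A(u)=\int\gamma^2\chi(u;m+2,\gamma^2)\,dH(\gamma^2),\qquad B(u)=\int\chi(u;m,\gamma^2)\,dH(\gamma^2).$$

Then

$$E(w)=\rho\int w(u)A(u)\,du,\qquad V(w)=2\rho\int u\,w^2(u)B(u)\,du.\tag{10}$$

The second formula holds because $B$ is the density of $|Y|^2$. The first follows by conditioning on $\Gamma$ and using, for $X\sim\mathcal N_m(g,\mathrm{Id})$,

$$\mathsf E\big[w(|X|^2)\langle X,g\rangle\big]=|g|^2\int w(u)\,\chi(u;m+2,|g|^2)\,du.\tag{11}$$

Both sides of (11) integrate $w$ against a finite signed measure, so it suffices to check $w(u)=e^{-tu}$, $t\ge0$. Multiplying the density of $X$ by $e^{-t|x|^2}$ gives a multiple of a normal density with mean $g/(1+2t)$. The left side is thus $|g|^2(1+2t)^{-1}\mathsf Ee^{-t|X|^2}$. So is the right side, because $(1+2t)^{-1}$ is the Laplace transform of a central $\chi^2_2$ variable.

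These calculations lead to the result of Pavlenko and von Rosen.

**Theorem:** *Assume (C1)–(C3).*

*(a) Let $w$ be a weight with $V(w)>0$ that is continuous almost everywhere. Then*

$$\mathcal E_1(w)\to\Phi\Big(-\frac{E(w)-\pi_0}{\sqrt{V(w)}}\Big),\qquad \mathcal E_2(w)\to\Phi\Big(-\frac{E(w)+\pi_0}{\sqrt{V(w)}}\Big),\tag{12}$$

*where $\Phi$ is the standard normal distribution function.*

*(b) Let $\pi_1=\pi_2$, and let $W$ be the class of weights with $E(w)\ne0$ and $V(w)\ne0$. Suppose that $W$ is nonempty, that is, $H$ is not concentrated at $0$. Then*

$$w_0(u)=\frac{A(u)}{uB(u)}$$

*is bounded and continuous for $u>0$, belongs to $W$, and minimizes the limiting risk $\mathcal R(w)=\Phi\big(-E(w)/\sqrt{V(w)}\big)$ over $W$. The minimum is*

$$\mathcal R(w_0)=\Phi\bigg(-\frac12\sqrt{2\rho\int\frac{A^2(u)}{uB(u)}\,du}\bigg).$$

*(c) If the convergence in law in (C2) holds in total variation, then (12) holds for every weight with $V(w)>0$.*

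The distinction between (a) and (c) is not drawn in [8]. Example 2 shows that some such qualification is necessary.

**Proof of (a):** By (7), (9) and Liapunov's theorem, $\sum_i\xi_i\Rightarrow\mathcal N(\sigma E(w),V(w))$. The same then holds for $\mathcal D_w$, which gives (12).

**Proof of (b):** By (10) and the Cauchy–Schwarz inequality,

$$\frac{E(w)^2}{V(w)}=\frac\rho2\,\frac{\big(\int wA\,du\big)^2}{\int uw^2B\,du}\le\frac\rho2\int\frac{A^2}{uB}\,du,$$

with equality exactly when $w$ is proportional to $w_0$ almost everywhere. The functions $A$ and $B$ are positive for $u>0$, and continuous by dominated convergence. It remains to show that $w_0$ is bounded, which also makes the last integral finite.

Give $\Gamma$ an independent uniformly distributed direction. This does not change the law of $(|Y|^2,\langle Y,\Gamma\rangle)$. The density of $Y$ relative to the standard normal law is now $\psi(|y|)$, where

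$$\psi(r)=\mathsf E\,e^{r\Gamma_1-|\Gamma|^2/2}=\mathsf E\big[\cosh(r\Gamma_1)\,e^{-|\Gamma|^2/2}\big]\ge\psi(0)>0 .$$

Bayes' formula gives $\mathsf E[\Gamma\mid Y=y]=\nabla_y\ln\psi(|y|)$. On the other hand, (8) and (10) say that $\mathsf E[\langle Y,\Gamma\rangle\mid|Y|^2=u]=uw_0(u)$. Consequently

$$w_0(r^2)=\frac{\psi'(r)}{r\psi(r)},\qquad\text{that is,}\qquad w_0(|Y|^2)\,Y=\mathsf E[\Gamma\mid Y].\tag{13}$$

Since $\psi$ is smooth and even, $w_0$ has a finite limit at $0$. Splitting $\psi'(r)=\mathsf E[\Gamma_1e^{r\Gamma_1-|\Gamma|^2/2}]$ at $|\Gamma|=4r$ gives

$$\psi'(r)\le4r\psi(r)+\sup_{s>0}se^{-s^2/4}\le4r\psi(r)+1 .$$

Hence $w_0(r^2)\le4+1/(r\psi(0))$, and $w_0$ is bounded.

**Proof of (c):** Only (6) has to be checked. By Lusin's theorem, $w$ agrees with a bounded continuous function outside a set $N$ of Lebesgue measure at most $\delta$, and (6) holds for that function. It therefore suffices that $\Pr(|Y|^2\in N)$ and $\limsup_n\Pr(u_\iota\in N,\,G_\iota)$ tend to zero with $\delta$. The first does because $|Y|^2$ has a density.

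For the second, take points $b$, $a=b+se$ and $a'=b+te$ of $\mathcal B$, with $|e|=1$ and $0\le s<t$. Once $\omega_n\le\frac12$, (1) gives

$$J_i(a',b)-J_i(a,b)=(\mathsf E_{a'}-\mathsf E_b)(\ell_{a'}-\ell_a)+(\mathsf E_{a'}-\mathsf E_a)(\ell_a-\ell_b)\ge\tfrac12(t^2-s^2).$$

Thus, for fixed $\hat\theta_i^2=b$ and as long as $\hat\theta_i^1\in\mathcal B$, the value $u_i$ increases at least half as fast as $|Y_i|^2$ along every ray. On each ray, $u_i\in N$ confines $|Y_i|^2$ to a set of measure at most $2\delta$, and hence $|Y_i|$ to a set of measure at most $\sqrt{2\delta}$. Within $|Y_i|\le M$, it confines $Y_i$ to a set of volume at most $C_mM^{m-1}\sqrt\delta$.

Given $\hat\theta_i^2=b$, we have $Y_i=(T_i^1-\sqrt n\,b)/\sqrt2$. Uniformly in $i$ and $b$, its law is within $o(1)$ in total variation of a normal law with density at most $1$. Therefore

$$\Pr(u_\iota\in N,\,G_\iota)\le C_mM^{m-1}\sqrt\delta+\mathsf ER_\iota/M^2+o(1).$$

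Let $n\to\infty$, then $\delta\to0$, then $M\to\infty$. ∎

The conclusion of (c) also holds whenever the densities of the $u_i$ converge as asserted in Theorem 2 of [8]. In that case the density of $u_\iota$ tends pointwise to $B$, and Scheffé's lemma gives the required bound on $\Pr(u_\iota\in N)$ directly.

**Example 1:** Take $w=1$, and let $\mathcal J=2\rho\int\gamma^2dH$ be the limiting total distance between the classes. Then $E(1)=\mathcal J/2$ and $V(1)=\mathcal J+2m\rho$, so

$$\mathcal E_1\to\Phi\Big(-\frac{\mathcal J-2\pi_0}{2\sqrt{\mathcal J+2m\rho}}\Big),\qquad \mathcal E_2\to\Phi\Big(-\frac{\mathcal J+2\pi_0}{2\sqrt{\mathcal J+2m\rho}}\Big).$$

This is Theorem 1 of [8], after restoring the factor $\rho$ in $\mathcal J$ and the factor $2$ before $\pi_0$. Both factors are required by Theorem 3 of that paper.

**Example 2:** Convergence in law of the estimates does not suffice for arbitrary Borel weights. Take $\mathcal N(\theta,1)$ blocks with $\theta_i^1=0$ and $\theta_i^2=-\sqrt{2/n}$, and round the sample means to multiples of $1/n$. Conditions (C1)–(C3) hold, and every $u_i=\frac n2(\hat\theta_i^1-\hat\theta_i^2)^2$ is rational. If $w$ is the indicator of the irrationals, then $\mathcal D_w=0$, although $E(w)=E(1)$ and $V(w)=V(1)$. For equal priors $\mathcal E_1(w)=1$, so (12) fails.

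## 5 Conclusions and scope for the future

The limiting errors of the weighted classifier follow from one integration of the score and one weak limit for a random block. In that limit the normalized difference $\Gamma$ between the classes is observed in standard Gaussian noise. By (13), optimal weighting replaces the observed difference by its posterior mean. This suggests estimating $w_0$ by empirical Bayes methods such as those of [4] when $H$ is unknown, a question we have not pursued here.

## References

[1] P. Billingsley. *Convergence of Probability Measures*, 2nd ed. Wiley, 1999.

[2] B. Efron. Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* 106:1602–1614, 2011.

[3] N. Friedman, D. Geiger and M. Goldszmidt. Bayesian network classifiers. *Machine Learning* 29:131–163, 1997.

[4] E. Greenshtein and J. Park. Application of non parametric empirical Bayes estimation to high dimensional classification. *J. Mach. Learn. Res.* 10:1687–1704, 2009.

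[5] G. G. Judge and M. E. Bock. *The Statistical Implications of Pre-Test and Stein-Rule Estimators in Econometrics*. North-Holland, 1978.

[6] L. D. Meshalkin and V. I. Serdobolskii. Classification errors in the case of multidimensional distributions. *Theory Probab. Appl.* 23:741–750, 1979.

[7] T. Pavlenko and D. von Rosen. Effect of dimensionality on discrimination. *Statistics* 35:191–213, 2001.

[8] T. Pavlenko and D. von Rosen. Bayesian network classifiers in a high dimensional framework. *Proc. UAI*, 2002. arXiv:1301.0593.

[9] T. Pavlenko and D. von Rosen. On the optimal weighting of high-dimensional Bayesian networks. Report 2003:6, Centre of Biostochastics, Swedish University of Agricultural Sciences, 2003.

[10] H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 1951.

[11] V. I. Serdobolskii. *Multivariate Statistical Analysis: A High-Dimensional Approach*. Kluwer, 2000.
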